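# Streaming Phase Retrieval: A Sharp Tradeoff Among Samples, Memory, and Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit vector in $\mathbb R^d$ can be estimated from $O(d)$ Gaussian measurements whose signs have been lost, provided the measurements are stored. Known one-pass methods with nearly linear memory use on the order of $d\log d$ measurements. This paper determines the cost of limited memory, including the leading constant, over all algorithms. With $S$ bits of memory and $p$ passes, recovery goes from impossible to asymptotically exact at
$$N_*=\frac{d\log(d^2/S)}{\lambda p}$$
samples, where $\lambda$ is an explicit constant of the measurement channel. This holds whenever $d\log^2d\le S<d^2$ and $p\log\log d=o(\log(d^2/S))$. The channel must be sign-symmetric with $\lambda>0$, but it need not be noisy or smooth. For noiseless phase retrieval, $\lambda=2$. The lower bound shows that the posterior mean of any low-memory algorithm grows no faster than a power iteration, and that its remaining information about the vector is of lower order.

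**Index Terms:** Memory–sample tradeoffs, multi-pass streaming, phase retrieval, power method, single-index models.

## I. Introduction

Many learning problems require finding a direction $v$ from labels that depend on the magnitude of $\langle x,v\rangle$ but not on its sign. Examples include phase retrieval, symmetric mixtures of linear regressions, and neurons with even activations. First moments carry no information in these problems, so a learner must begin with a weak correlation and amplify it. A spectral method does so with $O(d)$ samples, but it stores or repeatedly reads the data [1], [2]. Online gradient methods store one vector and use on the order of $d\log d$ samples [3], [4].

We ask whether a better algorithm can avoid this overhead and, if it cannot, what exactly memory and repeated passes are worth. Three features make the question difficult: (*i*) the algorithm may encode its state in any way; (*ii*) after the first pass, that state depends on the samples it is about to read; and (*iii*) the labels may be noiseless, so that distinct directions induce mutually singular laws.

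### A. Our Contributions

Our first contribution is a lower bound for all algorithms. If an algorithm makes $p$ passes over $N$ samples with $S\ge d$ bits of memory, then its estimate of a uniformly random $v$ satisfies
$$\mathbb E\langle\widehat v,v\rangle^2\le\frac S{d^2}\Big((\log d)^Ce^{\lambda N/d}\Big)^p .$$
Here $\lambda=\mathbb E(\mathbb E[\langle x,v\rangle^2\mid y]-1)^2$, and $y$ is the label.

Our second contribution is a matching algorithm, analyzed with the same samples reused in every pass. Together, the two results give the threshold $N_*$. For example, noiseless phase retrieval with $d\,\mathrm{polylog}(d)$ bits has threshold $\frac12d\log d$ in one pass and $\frac14d\log d$ in two.

Our third contribution is the tool behind the lower bound. It is an entropy inequality for compressed, rotation-invariant data that places no regularity assumption on the likelihood.

### B. Relationship to Previous Work

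Mondelli and Montanari [1] showed that a suitable spectral method weakly recovers $v$ once $N/d$ exceeds $1/\lambda$; see also [2]. Tan and Vershynin [3] analyzed online gradient descent for phase retrieval at the scale $d\log d$. Ben Arous, Gheissari, and Jagannath [4] showed that online SGD needs this many samples when the information exponent is two. The same scale appears in analyses of particular streaming PCA algorithms [5], [6]. Lower bounds are also known for matrix–vector queries [7] and for first-order methods [8]. Each of these lower bounds restricts how the algorithm uses its data.

Our work is closest to memory–sample lower bounds for unrestricted learners, a line that includes Raz's theorem on parities [9]. The bounds for linear regression in [10], [11] concern the cost of high precision, whereas we study the cost of obtaining any correlation. Dudeja and Hsu [12], Garg et al. [13], and the recent single-pass work [14] prove polynomial tradeoffs for other high-dimensional problems. We know of no published result that gives the logarithmic overhead of phase retrieval for unrestricted algorithms, its constant, or its dependence on the number of passes.

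Several of our techniques are borrowed. The algorithm is a label-weighted block version of Oja's iteration [15]. We control its rounding errors by comparing perturbed and exact power iterates, as in [16], [17]. The lower bound uses:

- the heat-flow method for entropy inequalities on spheres and groups [18], [19];
- a discrete version of Eldan's entropy-efficient localization [20];
- the Gaussian decoupling of Bauerschmidt and Bodineau [21];
- Kaufman's energy argument for random projections [22].

### C. Notation and Paper Organization

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $s_i(\cdot)$ for singular values, and $\Pi_W$ for the projector onto $W$. The uniform law on the unit sphere of $\mathbb R^d$ is $\sigma$. Conditional laws are written $P_{v\mid U}$. The symbols $D$, $I$, $H$, and $\mathrm{ent}$ denote relative entropy, mutual information, entropy, and differential entropy, all in nats.

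We put $\ell=\log d$ and take $d$ to be large. The constants $c,C$ do not depend on $d,N,S,p$, and $\mathsf{pl}$ denotes a factor bounded by $\ell^C$. For $|u|\le1$, the symbol $[u]$ denotes a rounding of $u$ that uses $Cd\ell$ bits and has error at most $d^{-10}$.

Sec. II defines the problem and Sec. III gives the algorithm. Sec. IV states the results and outlines the argument, and Sec. V concludes. All proofs are in the appendices.

## II. Problem Formulation

Fix the law of a pair $(z,y)$, where $z$ is real and $y$ takes values in a standard Borel space. For a unit vector $v\in\mathbb R^d$, a sample is a pair $(x,y)$ with
$$x=zv+(I-vv^{\mathsf T})g,\qquad g\sim\mathcal N(0,I_d)\text{ independent of }(z,y).$$
When $z$ is standard Gaussian, this is the single-index model: $x\sim\mathcal N(0,I_d)$, and $y$ depends on $x$ through $\langle x,v\rangle$. Define
$$\theta(y)=\mathbb E[z^2\mid y]-1,\qquad\lambda=\mathbb E\,\theta(y)^2.$$
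Noiseless phase retrieval, $y=|z|$, has $\lambda=2$. Mixed regression, where $y$ is a randomly signed $z$ plus $\mathcal N(0,s^2)$ noise, has $\lambda=2/(1+s^2)^2$.

An *$(N,S,p)$-algorithm* reads $N$ independent samples $p$ times in the same order and keeps $S$ bits between consecutive samples. Each update is an arbitrary measurable function of the state, the current sample, the time, and a free source of randomness. The output $\widehat v$ is a unit vector determined by the final state and that randomness. The algorithm knows the law of $(z,y)$.

## III. Streaming Spectral Iteration

### A. The Batch Spectral Method

Let $\phi(y)=\theta(y)\mathbf 1\{|\theta(y)|\le\tau\}$ and $\lambda_\tau=\mathbb E\phi(y)^2$, so that $\lambda_\tau\to\lambda$ as $\tau\to\infty$. Then
$$\mathbb E\big[\phi(y)(xx^{\mathsf T}-I)\big]=\lambda_\tau vv^{\mathsf T}.$$
The batch method computes the leading eigenvector of the corresponding empirical average.

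### B. Iteration Over Blocks

Because this average is a sum over samples, its action on a few vectors can be accumulated without storing it. For a block of consecutive samples, put
$$Y=I+\frac1d\sum_{i\in\text{block}}\phi(y_i)(x_ix_i^{\mathsf T}-I).$$

> **Algorithm 1** (parameters $\alpha,\tau>0$)
>
> 1. Reserve the last $n'=\lceil\sqrt{Nd}\rceil$ samples. From the others, form the largest possible even number $B$ of blocks of size $\lceil\alpha d\rceil$, with matrices $Y_1,\dots,Y_B$.
> 2. Put $b=\lfloor S/(d\ell^2)\rfloor$ and draw a standard Gaussian matrix $Q\in\mathbb R^{d\times b}$.
> 3. In each pass, set $Q\leftarrow Y_jQ$ for $j=1,\dots,B$.
> 4. In the last pass, let $u$ be the top left singular vector of the resulting $Q$. Return the normalization of $\sum_i\phi(y_i)(x_ix_i^{\mathsf T}-I)u$, summed over the reserved samples.

## IV. Analysis of Streaming Phase Retrieval

### A. Preliminaries

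We assume three properties of the law of $(z,y)$.

- **[P1]** The pairs $(z,y)$ and $(-z,y)$ have the same law.
- **[P2]** The variable $z$ is sub-Gaussian.
- **[P3]** The constant $\lambda$ is positive.

Property P1 expresses the loss of the sign. Property P2 holds in every Gaussian single-index model. Property P3 says that second moments carry some signal. None of the three requires a density or finite Fisher information.

### B. Main Result

**Theorem 1 (Sample–memory–pass threshold).** *Suppose P1–P3 hold.*

*(a) There is a constant $C$, depending only on the law of $(z,y)$, such that for $d\ge C$, $S\ge d$, and $v\sim\sigma$, every $(N,S,p)$-algorithm satisfies*
$$\mathbb E\langle\widehat v,v\rangle^2\le\frac S{d^2}\Big((\log d)^Ce^{\lambda N/d}\Big)^p.\tag{1}$$

*(b) Let $d\to\infty$ with $d\log^2d\le S<d^2$ and $p\log\log d=o(\log(d^2/S))$. Put $N_*=d\log(d^2/S)/(\lambda p)$ and fix $\delta>0$. If $N\le(1-\delta)N_*$, then $\mathbb E\langle\widehat v,v\rangle^2\to0$ for every algorithm. If $N\ge(1+\delta)N_*$, then some algorithm has $\langle\widehat v,v\rangle^2\to1$ in probability, for every $v$.*

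The threshold depends on the channel only through $\lambda$. Exact labels therefore give a low-memory learner no leading-order advantage beyond their conditional second moments. Memory enters only through a logarithm, while samples and passes can be exchanged at a fixed product.

Part (a) also applies outside the range of part (b). If $N=O(d)$ and $S\le d^{2-c}$, then constant correlation requires $\Omega(\log d/\log\log d)$ passes. When $N/d$ is a large constant, the power method applied to the batch matrix uses $O(\log d)$ passes. We do not close this $\log\log d$ gap.

### C. Roadmap to Theorem 1

The positive half of the theorem is the following result, proved in Appendix A.

**Theorem 2 (Achievability).** *In the regime of Theorem 1(b), there are constants $\alpha,\tau$ for which Algorithm 1, run on $\lceil(1+\delta)N_*\rceil$ samples, can be implemented with $S$ bits and has $\langle\widehat v,v\rangle^2\to1$ in probability.*

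For the lower bound we split the information in a posterior $\mu$ into two nonnegative parts:
$$D(\mu\|\sigma)=\tfrac d2|\mathbb E_\mu v|^2+\Big(D(\mu\|\sigma)-\tfrac d2|\mathbb E_\mu v|^2\Big).$$
We give the algorithm inexpensive hints that turn large posterior variances into posterior means. The first part then grows at rate at most about $\lambda/d$ per sample, and the second is hardly amplified at all.

In the rest of this section and in Appendices B–D, we take $v\sim\sigma$ and assume $|z|\le\ell$. Appendix D justifies this truncation. We set
$$n=\lceil d\ell^{-20}\rceil,\qquad\alpha=n/d,\qquad\epsilon=\ell^{-100}.$$
A *block* $Z=(X,y_1,\dots,y_n)$ consists of $n$ samples, where $X\in\mathbb R^{n\times d}$ has rows $x_i^{\mathsf T}$. Rotations act on the $x_i$ and leave the labels fixed. Define
$$\pi_Z=P_{v\mid Z},\qquad\pi_Z^h(dv)\propto e^{d\langle h,v\rangle}\pi_Z(dv).$$

The next theorem, proved in Appendix B, controls the second part of the information. Its coefficients must be close to one because it is applied once per block.

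**Theorem 3 (Compression).** *Let $\mathcal F$ be an observation that includes $Z$, and put $\bar v=\mathbb E[v\mid\mathcal F]$. Let a vector $h$ and a discrete variable $U$ be functions of $\mathcal F$. Let $\mathcal E$ be an event determined by $U$. Suppose that, on $\mathcal E$, we have $|h|,|\bar v|\le\epsilon$ and $\|\mathrm{Cov}(v\mid\mathcal F)\|\le1/(\epsilon d)$, and $U$ determines $[h]$ and $[\bar v]$. Then*
$$\mathbb E\big[\mathbf 1_{\mathcal E}D(P_{v\mid U}\|\sigma)\big]\le(1+3\epsilon)\tfrac d2\,\mathbb E\big[\mathbf 1_{\mathcal E}|\bar v|^2\big]+(1+\epsilon)\,\mathbb E\big[\mathbf 1_{\mathcal E}D(P_{v\mid\mathcal F}\|\pi_Z^h)\big]+\mathsf{pl}\Big(1+\frac{H(U)}d\Big).$$

Call a block *regular* if
$$\|XX^{\mathsf T}/d-I\|\le C\sqrt\alpha\qquad\text{and}\qquad\frac1n\sum_i\theta(y_i)^2\le\lambda+\sqrt\alpha.$$
The matrix $XX^{\mathsf T}$ is a Wishart matrix with $d-1$ degrees of freedom plus a term of norm at most $n\ell^2$. Standard concentration [25] therefore shows that a block is regular with probability at least $1-d^{-10}$. The following theorem, proved in Appendix C, is where $\lambda$ enters.

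**Theorem 4 (Response of one block).** *There is a function $r(Z,h)\ge0$, invariant under simultaneous rotation of $Z$ and $h$, with the following properties. For regular $Z$, $|h|\le\epsilon$, and every law $Q$ on the sphere,*
$$|\mathbb E_Qv-h|\le r(Z,h)+C\ell\sqrt{\big(D(Q\|\pi_Z^h)+1\big)/d}.$$
*For such $Z$, the average of $r(Z,h)^2$ over the direction of $h$ is at most $(1+C/\ell)\alpha\lambda|h|^2$.*

To use this average, we need the current posterior mean to point in a generic direction relative to the next block. Appendix D shows that it nearly does, even if the block was read in earlier passes, and then combines the estimates.

## V. Conclusion

We have identified the sample threshold of streaming phase retrieval for every sign-symmetric channel with $\lambda>0$, over a wide range of memory sizes and pass counts. A linear iteration attains it. Our argument loses a polylogarithmic factor per pass, so it does not determine the threshold when $p$ is comparable to $\log(d^2/S)$. Complex measurements and channels without sign symmetry are also not covered.

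## Appendix A: Proof of Theorem 2

Under the hypotheses, $B\to\infty$ and $Bp=O(\ell)$. Put $\mu=\alpha\lambda_\tau$ and $\mu'=\alpha\mathbb E[\phi(y)^2z^2]$. Choose $\tau$ large and $\alpha,\xi>0$ small so that
$$(1+\delta)(1-12\xi)\log(1+\mu)>\alpha\lambda.\tag{2}$$
Constants in this appendix may depend on these choices.

**Lemma 1.** *Fix $\eta>0$ and $u=av+w$ with $w\perp v$. With probability at least $1-e^{-cd}$, we have $\|Y\|\le C$ and $Yu=a'v+w'$, where $w'\perp v$ and*
$$|a'-(1+\mu)a|\le\eta|u|,\qquad\big||w'|^2-(1+\mu)|w|^2-\mu'a^2\big|\le\eta|u|^2.$$

*Proof.* The components of $Yu-u$ along $v$ and $w$ are normalized sums of independent subexponential variables. Their means are $\mu a+o(|u|)$ and $0$. Condition on the labels and on the coordinates of the samples along $v$ and $w$. The rest of $Yu-u$ is then an isotropic Gaussian vector with coordinate variance $d^{-2}\sum_i\phi(y_i)^2\langle x_i,u\rangle^2$. By Bernstein's inequality, its squared norm concentrates at $\mu'a^2+\mu|w|^2$. The bound on $\|Y\|$ is the usual norm bound for matrices with sub-Gaussian rows [25]. ∎

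**Lemma 2.** *Let $\Gamma$ be a product of $k=B/2$ independent block matrices. There is a constant $c_0\in(0,1)$ such that, with probability $1-o(1)$:*

1. *$s_1(\Gamma)s_2(\Gamma)\le(1+\mu)^{(3/2+2\xi)k}$;*
2. *both $\Gamma v$ and $\Gamma^{\mathsf T}v$ have norm at least $(1+\mu)^{(1-\xi)k}$ and cosine at least $c_0$ with $v$.*

*Proof.* Use the Euclidean structure $|av+w|_*^2=Ka^2+|w|^2$, where $K$ is a large constant. By Lemma 1 and polarization, on any fixed plane the form $|Yu|_*^2$ is close to
$$\big(K(1+\mu)^2+\mu'\big)a^2+(1+\mu)|w|^2.$$
Relative to $|\cdot|_*$, this form has one eigenvalue $(1+\mu)^2+\mu'/K$, and all its other eigenvalues equal $1+\mu$. For large $K$ and small $\eta$, a block thus multiplies area in a fixed plane by at most $(1+\mu)^{3/2+\xi}$, except with probability $e^{-cd}$.

Follow a fixed pair of vectors through the product. For any constant $\xi'>0$, more than $\xi'k$ exceptions occur with probability at most $2^ke^{-c\xi'kd}$. Since $k\to\infty$, we may take a union bound over the at most $9^{2d}$ pairs from a $1/4$-net of the sphere. When all block matrices have norm at most $C$, each exception costs a constant factor. The norm of the bilinear map $(u,u')\mapsto\Gamma u\wedge\Gamma u'$ is at most twice its maximum on the net. Taking $\xi'$ small proves the first claim.

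For the second, put $\rho=1+2\mu'/\mu$, so that $(1+\mu)\rho+\mu'<(1+\mu)^2\rho$. Apply Lemma 1 with small $\eta$ along the trajectory of $v$. The trajectory stays in the cone $|w|^2\le\rho a^2$, and $a$ grows by a factor of at least $(1+\mu)^{1-\xi}$ in each step. Finally, $\Gamma^{\mathsf T}$ has the same law as $\Gamma$. ∎

*Proof of Theorem 2.* Let $\Gamma_1,\Gamma_2$ be the products over the two halves of a pass. Let $l_i$ and $r_i$ be the normalizations of $\Gamma_iv$ and $\Gamma_i^{\mathsf T}v$. By Lemma 2, $s_2(\Gamma_i)$ is negligible compared with both $|\Gamma_iv|$ and $|\Gamma_i^{\mathsf T}v|$. Hence, in operator norm,
$$\Gamma_i=\pm s_1(\Gamma_i)\big(l_ir_i^{\mathsf T}+o(1)\big).$$
The halves are independent, and their laws are invariant under rotations fixing $v$. Thus $\langle r_1,l_2\rangle$ and $\langle r_2,l_1\rangle$ are at least $c_0^2-o(1)$, with probability $1-o(1)$.

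Suppose a unit vector $u$ has $|\langle r_i,u\rangle|\ge c_0^2/2$. Then $|\Gamma_iu|\ge c_0^2s_1(\Gamma_i)/4$, and the direction of $\Gamma_iu$ is within $o(1)$ of $\pm l_i$. That direction satisfies the same hypothesis for the other half. This argument is deterministic, so it can be repeated in every pass.

Put $\Gamma=(\Gamma_2\Gamma_1)^p$. Starting from $v$, we obtain $|\Gamma v|\ge(1+\mu)^{(1-2\xi)Bp}$, and the direction of $\Gamma v$ is within $o(1)$ of $\pm l_2$. Since $s_1s_2$ is submultiplicative,
$$\frac{s_2(\Gamma)}{|\Gamma v|}\le\frac{s_1(\Gamma)s_2(\Gamma)}{|\Gamma v|^2}\le(1+\mu)^{-(1-12\xi)Bp/2}=o\big(\sqrt{b/d}\big).$$
The last step uses (2) and $Bp=(1+\delta+o(1))\log(d/b)/(\alpha\lambda)$.

The initial matrix $Q_0$ is independent of $\Gamma$ and has norm at most $3\sqrt d$ with high probability. For the top right singular vector $r$ of $\Gamma$, the ratio $|Q_0^{\mathsf T}r|/\sqrt b$ is bounded below in probability. The top left singular vector of $\Gamma Q_0$ is therefore within $o(1)$ of $\pm l_2$. Since $n'/d\to\infty$, the average of $\phi(y_i)(x_ix_i^{\mathsf T}-I)$ over the reserved samples is $\lambda_\tau vv^{\mathsf T}+o(1)$ in operator norm [25]. Step 4 thus returns $\pm v+o(1)$.

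It remains to account for rounding. With high probability, each block enlarges both the iterate and any earlier error by at most a constant factor. The total factor is $C^{Bp}=d^{O(1)}$, so $O(\ell)$ bits per entry make the final error negligible. Storing $Q$ and one accumulator takes $O(bd\ell)\le S$ bits. ∎

## Appendix B: Proof of Theorem 3

Let $W$ be a plane through the origin, and let $\mathbb H=SO(W^\perp)$. For a law $Q$ on a space where $\mathbb H$ acts, write $\overline Q$ for its average under $\mathbb H$. Let $\tilde v$ be the normalization of $\Pi_{W^\perp}v$, with $\tilde v=0$ if $v\in W$.

**Lemma 3.** *Let $Q$ be a law of $(v,Z)$ with $\mathbb E_Q[\tilde v\tilde v^{\mathsf T}\mid Z]\preceq\kappa I$. For every $\mathbb H$-invariant law $P_Z$ and every $\mathbb H$-equivariant kernel $\nu_Z$,*
$$\sqrt{D(Q_v\|\overline Q_v)}\le\sqrt{\mathbb E_QD(Q_{v\mid Z}\|\nu_Z)}+\sqrt{2\kappa\,D(Q_Z\|P_Z)}.$$

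*Proof.* Assume the right side is finite. For $Y\in\{v,Z,(v,Z)\}$, put $A(Y)=D(Q_Y\|\overline Q_Y)$. Every invariant law $P$ satisfies $D(Q_Y\|P)=A(Y)+D(\overline Q_Y\|P)$. Apply this to $P_Z$ and to $P_Z\otimes\nu_Z$, subtract, and use data processing. This gives
$$A(Z)\le D(Q_Z\|P_Z),\qquad A(v,Z)-A(Z)\le\mathbb E_QD(Q_{v\mid Z}\|\nu_Z).\tag{3}$$

Give the Lie algebra of $\mathbb H$ the inner product $\frac12\operatorname{tr}(\Xi^{\mathsf T}\Xi')$. Let $R_t$ be an independent Brownian motion on $\mathbb H$, started at the identity and generated by the Laplacian. Write $k_t$ for its density.

If $f=dQ_Y/d\overline Q_Y$, then $R_tY$ has density
$$f_t(y)=\int k_t(R)f(R^{-1}y)\,dR$$
relative to $\overline Q_Y$. The orbit average of $f$ is one. For $t>0$, the function $f_t$ is therefore smooth along orbits and lies between $\min k_t$ and $\max k_t$.

Let $\Xi_Y$ be the gradient of $\log f_t$ along the group action, evaluated at $R_tY$. Differentiating the integral gives
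$$\Xi_Y=\mathbb E[\nabla\log k_t(R_t)\mid R_tY].$$
Thus $\Xi_v$ and $\Xi_Z$ are conditional expectations of $\Xi_{v,Z}$. Integration by parts gives $\frac{\mathrm d}{\mathrm dt}A(R_tY)=-\mathbb E|\Xi_Y|^2$. Moreover, $A(R_tY)$ tends to $0$ as $t\to\infty$. It tends to $A(Y)$ as $t\to0$, by convexity and lower semicontinuity. Hence
$$A(Y)=\int_0^\infty\mathbb E|\Xi_Y|^2\,dt,\qquad A(v,Z)-A(Z)=\int_0^\infty\mathbb E|\Xi_{v,Z}-\Xi_Z|^2\,dt.\tag{4}$$

Put $w=R_t\tilde v$. The matrix $\Xi_v$ is orthogonal to every infinitesimal rotation that fixes $w$. It therefore equals $aw^{\mathsf T}-wa^{\mathsf T}$ for some $a\perp w$ with $|a|=|\Xi_v|$. Consequently,
$$\mathbb E|\Xi_v|^2=\mathbb E\langle\Xi_v,\Xi_{v,Z}-\Xi_Z\rangle+\mathbb E[a^{\mathsf T}\Xi_Zw].$$
Since $\mathbb E[ww^{\mathsf T}\mid Z,R_t]\preceq\kappa I$, we have $\mathbb E|\Xi_Zw|^2\le2\kappa\,\mathbb E|\Xi_Z|^2$. Cauchy–Schwarz now gives
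$$\|\Xi_v\|_{L^2}\le\|\Xi_{v,Z}-\Xi_Z\|_{L^2}+\sqrt{2\kappa}\,\|\Xi_Z\|_{L^2}.$$
Apply Minkowski's inequality in $t$, followed by (4) and (3). ∎

Lemma 3 says nothing about the two coordinates of $v$ in $W$. A small random perturbation of the plane keeps their law from being too concentrated.

**Lemma 4.** *Let $|u_1|,|u_2|\le1/2$, and let $e_1,e_2\sim\sigma$ be independent. Put $w_i=u_i+d^{-10}e_i$ and $W=\operatorname{span}(w_1,w_2)$.*

1. *If $v\sim\mu$ is independent of $e=(e_1,e_2)$, then $\mathbb E_e\,\mathrm{ent}(\Pi_Wv)\ge-C\big(\ell+D(\mu\|\sigma)/d\big)$.*
2. *For every unit vector $v$, we have $\mathbb E_e\big(-\log(1-|\Pi_Wv|^2)-50\ell\big)_+\le1/d$.*

*Proof.* The projection of $w_i$ on any fixed unit vector has density at most $d^{10.5}$.

For the first claim, assume $D(\mu\|\sigma)<\infty$ and put $Y=(\langle v,w_1\rangle,\langle v,w_2\rangle)$. Then $\mathrm{ent}(\Pi_Wv)\ge\mathrm{ent}(Y)$, because $|w_i|\le1$. Define
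$$J=\Big\lceil\frac1d\log_+\frac{d\mu}{d\sigma}(v)\Big\rceil,\qquad p_j=\mathbb P(J=j).$$
We have $\mathbb EJ\le1+(D(\mu\|\sigma)+1)/d$ and $H(J)\le1+\mathbb EJ$.

Given $J=j$, the density of $v$ is at most $e^{dj}/p_j$. A ball of radius $s$ centered on the sphere has $\sigma$-measure at most $s^{d-1}$. Independent draws $v,v'$ from this conditional law therefore satisfy
$$\mathbb E|v-v'|^{-2}\le2(e^{dj}/p_j)^{2/(d-1)}.$$
Let $Y,Y'$ be the images of these draws, and let $f_j$ be their common density for fixed $e$. By Lebesgue differentiation and Fatou's lemma,
$$\mathbb E_e\int f_j^2\le\liminf_{s\to0}\frac{\mathbb P(|Y-Y'|_\infty\le s)}{4s^2}\le d^{21}\,\mathbb E|v-v'|^{-2}.$$
The claim follows from $\mathrm{ent}(Y)\ge\mathrm{ent}(Y\mid J)\ge-\sum_jp_j\log\int f_j^2$ and Jensen's inequality.

For the second claim, compute the volume spanned by $v,w_1,w_2$ in two orders:
$$\operatorname{dist}(v,W)\ge\operatorname{dist}(w_1,\mathbb Rv)\cdot\operatorname{dist}\big(w_2,\operatorname{span}(v,w_1)\big).$$
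Thus $\mathbb P_e(\operatorname{dist}(v,W)\le s^2)\le4d^{10.5}s$. Integrating this tail bound proves the claim. ∎

*Proof of Theorem 3.* Fix a value of $U$ in $\mathcal E$, and let $Q$ be the conditional law of $(v,Z)$. With $u=[\bar v]$, the covariance hypothesis gives
$$\mathbb E_Q[(v-u)(v-u)^{\mathsf T}\mid Z]\preceq\frac2{\epsilon d}I.\tag{5}$$
Construct $W$ as in Lemma 4 from $u_1=u$ and $u_2=[h]$. By (5) and Markov's inequality,
$$Q(|\Pi_Wv|>4\epsilon\mid Z)\le\mathsf{pl}/d,\qquad\mathbb E_Q|\Pi_Wv|^2\le(1+\epsilon)|u|^2+\mathsf{pl}/d.\tag{6}$$
Since $|\Pi_{W^\perp}u|\le d^{-10}$, (5) and (6) show that Lemma 3 applies with $\kappa=\mathsf{pl}/d$.

The marginal law $P_Z$ is rotation-invariant. The kernel $\pi_Z^{w_2}$ is $\mathbb H$-equivariant, and its log-density relative to $\pi_Z^h$ is $O(d^{-9})$. Lemma 3 and convexity of relative entropy give
$$D(Q_v\|\overline Q_v)\le(1+\epsilon)\,\mathbb E\big[D(P_{v\mid\mathcal F}\|\pi_Z^h)\mid U\big]+\mathsf{pl}\big(1+D(Q_Z\|P_Z)/d\big).\tag{7}$$

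Under $\sigma$, the projection $\Pi_Wv$ has density $\frac{d-2}{2\pi}(1-|t|^2)^{(d-4)/2}$. Hence
$$D(\overline Q_v\|\sigma)\le-\mathrm{ent}(\Pi_Wv)-\tfrac d2\,\mathbb E_Q\log(1-|\Pi_Wv|^2).$$
On $\{|\Pi_Wv|\le4\epsilon\}$, use $-\log(1-s)\le(1+\epsilon)s$. On the complement, use (6) and the second part of Lemma 4. The first part of that lemma bounds the entropy term. We obtain
$$\mathbb E_eD(\overline Q_v\|\sigma)\le(1+3\epsilon)\tfrac d2|u|^2+\mathsf{pl}+CD(Q_v\|\sigma)/d.\tag{8}$$

For every $W$, we have $D(Q_v\|\sigma)=D(Q_v\|\overline Q_v)+D(\overline Q_v\|\sigma)$. Add (7) and (8), and average over the values of $U$ in $\mathcal E$. The theorem follows because $I(Z;U)$ and $I(v;U)$ are at most $H(U)$. ∎

## Appendix C: Proof of Theorem 4

The posterior law of the latent vector $\mathbf z=Xv$ is a weakly interacting spin system. We first record the required properties of such systems.

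**Lemma 5.** *Let $\nu_1,\dots,\nu_n$ be symmetric laws on $[-\ell,\ell]$, and let $\Lambda$ be the diagonal matrix of their variances. Let $J$ be symmetric with $\|J\|\le\eta\le1/(4\ell^2)$, and put*
$$\mu_a(d\mathbf z)\propto\exp\big(\tfrac12\mathbf z^{\mathsf T}J\mathbf z+\langle a,\mathbf z\rangle\big)\prod_i\nu_i(dz_i).$$
*For every $a\in\mathbb R^n$:*

1. *$\mathrm{Cov}_{\mu_a}(\mathbf z)\preceq2\ell^2I$, and $|\mathbb E_Q\mathbf z-\mathbb E_{\mu_a}\mathbf z|^2\le4\ell^2D(Q\|\mu_a)$ for every $Q$;*
2. *$\mathrm{Var}_{\mu_a}(\mathbf z^{\mathsf T}A\mathbf z)\le Cn\ell^4$ for symmetric $A$ with $\|A\|\le2$;*
3. *$|\mathbb E_{\mu_a}\mathbf z-\Lambda a|\le C\ell^4(\sqrt\eta+|a|_\infty)|a|$.*

*Proof.* Put $J'=J+\eta I\succeq0$. Let $\gamma=J'^{1/2}\mathbf z+g$, with $g$ an independent standard Gaussian vector, and let $\varphi=a+J'^{1/2}\gamma$. Given $\gamma$, the $z_i$ are independent, with laws proportional to $e^{\varphi_iz_i-\eta z_i^2/2}\nu_i(dz_i)$.

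The negative log-density of $\gamma$ has Hessian at least $(1-2\eta\ell^2)I\succeq I/2$. For any bounded $F$, the gradient of $\mathbb E[F(\mathbf z)\mid\gamma]$ is $J'^{1/2}\mathrm{Cov}(\mathbf z,F\mid\gamma)$. Its squared norm is at most $2\eta\ell^2\,\mathrm{Var}(F\mid\gamma)$. The Poincaré inequality for strongly log-concave laws gives
$$\mathrm{Var}\big(\mathbb E[F\mid\gamma]\big)\le4\eta\ell^2\,\mathbb E\,\mathrm{Var}(F\mid\gamma).\tag{9}$$
In particular, $\mathrm{Var}F\le2\,\mathbb E\,\mathrm{Var}(F\mid\gamma)$.

Linear $F$ give the covariance bound. Since it holds for all $a$, the centered log-moment generating function at $w$ is at most $\ell^2|w|^2$. Inequality (18) then completes claim 1. Claim 2 follows from the Efron–Stein inequality given $\gamma$, because changing $z_i$ changes the quadratic form by at most $4\ell|(A\mathbf z)_i|+8\ell^2$.

For claim 3, symmetry gives $\mathbb E_{\mu_0}\mathbf z=0$, so
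$$\mathbb E_{\mu_a}\mathbf z=\int_0^1\mathrm{Cov}_{\mu_{ta}}(\mathbf z)\,a\,dt.$$
Work under $\mu_{ta}$. By (9), the covariance is within $4\eta\ell^4$ in operator norm of the diagonal matrix with entries $\mathbb E\,\mathrm{Var}(z_i\mid\gamma)$. Differentiating along the tilt of $\nu_i$ gives
$$|\mathrm{Var}(z_i\mid\gamma)-\Lambda_{ii}|\le C(\eta\ell^4+\ell^3|\varphi_i|).$$
Finally, $\varphi=ta+J'\mathbf z+J'^{1/2}g$, so claim 1 implies
$$\mathbb E|\varphi_i|\le|a_i|+|(J'\mathbb E\mathbf z)_i|+C\sqrt\eta,\qquad|J'\mathbb E\mathbf z|\le4\eta\ell^2|a|\le|a|.$$
Multiply the diagonal errors by $a_i$, take the Euclidean norm, and integrate over $t$. ∎

*Proof of Theorem 4.* Put $k=d-n$, $\Sigma=XX^{\mathsf T}/d$, and $q=\mathbf z^{\mathsf T}\Sigma^{-1}\mathbf z/d$. We first identify $\pi_Z$.

Given $\mathbf z$, the pair $(v,X)$ has the law of a uniform vector and an independent Gaussian matrix, conditioned on $Xv=\mathbf z$. Before this conditioning, $Xv$ is standard Gaussian, and its density given $X$ is proportional to $\det(\Sigma)^{-1/2}(1-q)_+^{(k-2)/2}$. Bayes' rule determines the law of $X$ given almost every $\mathbf z$, and continuity extends the formula to every $\mathbf z$. With $\nu_i$ the law of $z$ given $y=y_i$, it follows that
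$$\pi_Z(d\mathbf z)\propto(1-q)_+^{(k-2)/2}e^{|\mathbf z|^2/2}\prod_i\nu_i(dz_i),\qquad v=\tfrac1dX^{\mathsf T}\Sigma^{-1}\mathbf z+\zeta.\tag{10}$$
Given $\mathbf z$, the vector $\zeta$ is uniform on the sphere of radius $\sqrt{1-q}$ in $\ker X$. This description remains valid when the $\nu_i$ are discrete.

Now let $Z$ be regular, so that $q\le2\alpha\ell^2$. Write $h_\perp$ for the projection of $h$ on $\ker X$, and put $D_Q=D(Q\|\pi_Z^h)$.

*The component in $\ker X$.* For $w\in\ker X$, Proposition 1 gives
$$\log\mathbb E_{\pi_Z^h}\big[e^{\langle w,\zeta\rangle}\mid\mathbf z\big]\le\frac{1-q}{2k}\big(|dh_\perp+w|^2-|dh_\perp|^2\big)+d|h|^4.$$
The right side is at most $\langle w,h_\perp\rangle+C\alpha\ell^2|w||h|+|w|^2/d+d|h|^4$. Apply (18) and optimize over $w$:
$$|\mathbb E_Q\zeta-h_\perp|\le C\alpha\ell^2|h|+2\sqrt{D_Q/d+|h|^4}.\tag{11}$$

*The component in the row space.* By (10) and Proposition 1, the law of $\mathbf z$ under $\pi_Z^h$ has density relative to $\prod_i\nu_i$ proportional to
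$$\exp\big(\tfrac12|\mathbf z|^2+\langle a,\mathbf z\rangle+\Phi(q)+O(d|h|^4)\big),$$
where
$$a=\Sigma^{-1}Xh,\qquad\Phi(q)=\frac{k-2}2\log(1-q)-\frac{d^2|h_\perp|^2}{2k}q.$$
Replace $\Phi$ by its tangent at a point $q_*\in[0,2\alpha\ell^2]$, and drop the error term. This gives a law $\mu_a$ as in Lemma 5, with $J=I-t\Sigma^{-1}$ and $t=-2\Phi'(q_*)/d=1+O(\alpha\ell^2)$. In particular, $\|J\|\le C\sqrt\alpha$.

The map $q_*\mapsto\mathbb E_{\mu_a}q$ sends $[0,2\alpha\ell^2]$ continuously into itself, so we may choose $q_*$ to be a fixed point. The difference between $\Phi$ and its tangent lies in $[-Cd(q-q_*)^2,0]$. By Lemma 5, $d\,\mathrm{Var}_{\mu_a}q\le C\alpha\ell^4\le1$. Jensen's inequality for the normalizing constant thus bounds the log-density of $\pi_Z^h(d\mathbf z)$ relative to $\mu_a$ from above by $C(1+d|h|^4)$. Hence
$$D(Q_{\mathbf z}\|\mu_a)\le D_Q+C(1+d|h|^4).\tag{12}$$

The row-space component of $v-h$ is $d^{-1}X^{\mathsf T}\Sigma^{-1}(\mathbf z-Xh)$. The matrix in this expression has norm at most $(1+C\sqrt\alpha)/\sqrt d$. We also have $|a-Xh|\le C\sqrt\alpha|Xh|$, and $\mathbb E_{\mu_a}\mathbf z$ is $2\ell^2$-Lipschitz in $a$.

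Put $\Theta=\operatorname{diag}(\theta(y_i))=\Lambda-I$. Combine (11), (12), and Lemma 5, applying claim 3 at the field $Xh$. This proves the stated inequality with
$$r(Z,h)=\frac{|\Theta Xh|}{\sqrt d}+C\ell^4\big(\alpha^{1/4}+|Xh|_\infty\big)\frac{|Xh|}{\sqrt d}+C\alpha\ell^2|h|.$$

Finally, average over the direction of $h$. The mean square of the first term is
$$|h|^2d^{-2}\sum_i\theta(y_i)^2|x_i|^2\le(1+C\sqrt\alpha)\alpha\lambda|h|^2.$$
Each $\langle x_i,h\rangle$ is sub-Gaussian with parameter $C|h|$. Thus $\mathbb E|Xh|^4\le Cn^2|h|^4$ and $\mathbb E|Xh|_\infty^4\le C\ell^2|h|^4$. Since $\ell^4\alpha^{1/4}=O(1/\ell)$ and $|h|\le\epsilon$, the other terms have $L^2$ norm at most $C\sqrt\alpha|h|/\ell$. ∎

## Appendix D: Proof of Theorem 1

Inequality (1) is trivial unless $p\le\ell$ and $\lambda N/d\le\ell$, so we assume both. Replacing $z$ by $z\mathbf 1\{|z|\le\ell\}$ preserves P1. By P2, it changes both $\lambda$ and the law of the entire stream, in total variation, by at most $d^{-2}$. We may therefore assume $|z|\le\ell$.

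We also fix the randomness of the algorithm. Divide the stream into $B=\lceil N/n\rceil\le\ell^{22}$ blocks, padding the last one with unused samples.

### 1) Hints and the transcript

**Lemma 6.** *For any observation $\mathcal F_0$, there is a finite bit string $\omega$, generated from $(v,\mathcal F_0)$ and independent randomness, such that $\|\mathrm{Cov}(v\mid\mathcal F_0,\omega)\|\le1/(\epsilon d)$ and*
$$I(v;\omega\mid\mathcal F_0)\le\epsilon d\;\mathbb E\big|\mathbb E[v\mid\mathcal F_0,\omega]-\mathbb E[v\mid\mathcal F_0]\big|^2.$$
*The inequality also holds conditionally on each value of $\mathcal F_0$.*

*Proof.* Suppose the current posterior has mean $m$ and a unit covariance eigenvector $e$ with eigenvalue $s>1/(\epsilon d)$. Emit $\pm1$ with probabilities $\frac12(1\pm\frac12\langle e,v-m\rangle)$.

This bit is unbiased. Bounding relative entropy by $\chi^2$-divergence shows that it carries information at most $s/4$. It moves the posterior mean by $\pm se/2$, so its information is at most $\epsilon d$ times the squared movement.

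Repeat while such an eigenvalue exists. The posterior means form a bounded martingale whose squared increments are bounded below until the process ends. The process thus ends almost surely, and summing over its steps gives the inequality. ∎

We now define a growing transcript $G_t$ for $t=0,\dots,pB$, with one step for each reading of a block. The initial transcript is empty and *active*. Put $m_t=\mathbb E[v\mid G_t]$. If $G_{t-1}$ is active and step $t$ reads the block $Z$, proceed as follows.

1. Generate a vector $h$ with $|h|=|m_{t-1}|$ from $(G_{t-1},Z)$ and independent randomness, as specified in Lemma 8. Let $\mathcal F_0$ consist of $G_{t-1}$, $Z$, and that randomness.
2. Generate $\omega$ by Lemma 6. Put $\mathcal F=(\mathcal F_0,\omega)$ and $\bar v=\mathbb E[v\mid\mathcal F]$.
3. If $|\bar v|\le\epsilon$, append $[h]$, $[\bar v]$, and the algorithm's state at the end of the block. Otherwise append only a stop symbol. A stopped transcript is inactive and never changes.

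Let $\mathcal A_t$ be the event that $G_t$ is active. On this event, $|m_t|\le\epsilon$ and $|m_t-\bar v|\le2d^{-10}$. We also have $H(G_t)\le\mathsf{pl}\cdot S$.

Let $\iota_t$ be the information $I(v;\omega\mid\mathcal F_0)$ in the hints of step $t$, with $\omega$ empty on inactive branches. Put
$$\mathcal I_t=I(v;G_t)+\sum_{s\le t}\iota_s.$$

Each increment of the transcript depends only on $v$, the earlier transcript, one block, and fresh randomness. Its likelihood therefore factors over blocks, and the blocks are independent given $(v,G_t)$. It follows that every block $Z$ satisfies
$$I(v;G_t\mid Z)\le\mathcal I_t.\tag{13}$$
Indeed, a step $s$ that reads $Z$ contributes at most $\iota_s$ to the left side. Any other step contributes at most $I(v,Z;G_s\mid G_{s-1})=I(v;G_s\mid G_{s-1})$.

Fix a pass that begins after step $t_0$, and put
$$T=G_{t_0},\qquad\beta=\ell^{C_0}(\mathcal I_{t_0}+S/d).$$
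The constant $C_0$ is chosen large enough to dominate the additive errors below, none of which depends on it. If step $t$ of this pass reads $Z$, then
$$Z\text{ and }G_{t-1}\text{ are independent given }(v,T).\tag{14}$$

### 2) The posterior mean is nearly generic for a reused block

We first show that a short description of $Z$ adds little information to $T$.

**Lemma 7.** *Let $U_0$ be discrete and generated from $(T,Z)$ and independent randomness. There are an event $\mathcal E$ and a discrete variable $U$, generated from $(v,T,Z,U_0)$ and independent randomness, such that $U$ determines $T$, $\mathbf 1_{\mathcal E}$, and, on $\mathcal E$, $U_0$. Moreover,*
$$I(v;U)+d\,\mathbb P(\mathcal E^c)\le\mathsf{pl}\big(\mathcal I_{t_0}+(S+H(U_0))/d\big).$$

*Proof.* Apply Lemma 6 to $(T,Z,U_0)$. Call the enlarged observation $\mathcal F'$ and its posterior mean $\bar v'$. Put $D'=\mathbb ED(P_{v\mid\mathcal F'}\|\pi_Z)$. By (13), Lemma 6, and Theorem 4 with $h=0$,
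$$D'\le\mathcal I_{t_0}+\epsilon d\,\mathbb E|\bar v'|^2,\qquad d\,\mathbb E|\bar v'|^2\le C\ell^2(D'+1).$$
Irregular blocks contribute at most $d^{-9}$ to the second bound. Both left sides are therefore at most $\mathsf{pl}(\mathcal I_{t_0}+1)$.

Put $\mathcal E=\{|\bar v'|\le\epsilon\}$. Let $U=(T,U_0,[\bar v'])$ on $\mathcal E$, and $U=(T,\text{stop})$ otherwise. Markov's inequality bounds $\mathbb P(\mathcal E^c)$. Theorem 3 with $h=0$ bounds the contribution of $\mathcal E$ to $I(v;U)$. The contribution of $\mathcal E^c$ is at most $I(v;T,\mathbf 1_{\mathcal E})\le\mathcal I_{t_0}+1$. ∎

**Lemma 8.** *In step $t$, write $G=G_{t-1}$, $m=m_{t-1}$, and $\mathcal A=\mathcal A_{t-1}$. One can generate $h$ and a rotation $O$ from $(G,Z)$ and independent randomness so that:*

1. *given $(G,O^{-1}Z)$, the vector $O^{\mathsf T}h$ is uniform on the sphere of radius $|m|$;*
2. *$\Delta_t:=\frac d2\mathbb E[\mathbf 1_{\mathcal A}|h-m|^2]\le C\epsilon^2\mathcal I_{t-1}+\beta$.*

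*Proof.* Let $O$ be an independent Haar element of $SO(d)$, and put $Z^0=O^{-1}Z$. Since the law of $Z$ is rotation-invariant, $O$ is independent of $Z^0$. We have $I(O;T\mid Z^0)\le H(T)$. Apply Proposition 2 conditionally on $(Z^0,T)$. It generates, from $(O,Z^0,T)$ and fresh randomness, a Haar rotation $O'$ that is independent of $(Z^0,T)$ and satisfies
$$\mathbb E\|O-O'\|_F^2\le\mathsf{pl}\cdot S/d.$$

By (14),
$$I(O';G\mid Z^0,T)\le I(O',Z^0;G\mid T)\le I(v;G\mid T)\le\mathcal I_{t-1}.$$
Given $(G,Z^0)$, the direction of $O'^{\mathsf T}m$ thus has average divergence at most $\mathcal I_{t-1}$ from $\sigma$. Apply Proposition 2 again, recalling that $|m|\le\epsilon$ on $\mathcal A$. We obtain a vector $a$, conditionally uniform on the sphere of radius $|m|$, with
$$d\,\mathbb E\big[\mathbf 1_{\mathcal A}|a-O'^{\mathsf T}m|^2\big]\le C\epsilon^2\mathcal I_{t-1}.$$
Set $h=Oa$. The first claim holds, and it remains to bound $|(O-O')^{\mathsf T}m|$.

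Let $U_0$ list the roundings of the left singular vectors of $O-O'$ whose singular values exceed $\epsilon$. Their number $k$ satisfies $\mathbb Ek\le\mathsf{pl}\cdot S/d$, and so $H(U_0)\le\mathsf{pl}\cdot S$. If $\Pi$ projects onto the span of this list, then
$$|(O-O')^{\mathsf T}m|\le2\epsilon|m|+2|\Pi m|.$$
The first term is acceptable, since $d\,\mathbb E|m|^2\le2\mathcal I_{t-1}$ by Proposition 1.

For the second, take $U$ and $\mathcal E$ from Lemma 7. Draw $v'\sim P_{v\mid G}$ independently of everything else given $G$. By (14), the chain $U\to v\to G\to v'$ is Markov given $T$. The pairs $(v',T)$ and $(v,T)$ also have the same law. Hence $I(v';U)\le I(v;U)$. Since $\mathbb E[v'\mid G,U]=m$, Jensen's inequality and Proposition 1 give
$$d\,\mathbb E|\Pi m|^2\le d\,\mathbb P(\mathcal E^c)+d\,\mathbb E\big[\mathbf 1_{\mathcal E}|\Pi v'|^2\big]\le d\,\mathbb P(\mathcal E^c)+4I(v;U)+2\,\mathbb Ek.$$
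Lemma 7 bounds the right side by $\mathsf{pl}(\mathcal I_{t_0}+S/d)$. ∎

### 3) Growth during one pass

**Lemma 9.** *Both $\mathcal I_{t_0+B}+S/d$ and $d\,\mathbb P(\mathcal A_{t_0}\setminus\mathcal A_{t_0+B})$ are at most*
$$\mathsf{pl}\cdot e^{\lambda N/d}(\mathcal I_{t_0}+S/d).$$

*Proof.* Define
$$K_t=\mathbb E\big[\mathbf 1_{\mathcal A_t}D(P_{v\mid G_t}\|\sigma)\big],\qquad M_t=\tfrac d2\mathbb E\big[\mathbf 1_{\mathcal A_t}|m_t|^2\big],\qquad F_t=K_t-M_t\ge0.$$
In step $t$, use the abbreviations of Lemma 8 and put
$$V_t=\tfrac d2\mathbb E\big[\mathbf 1_{\mathcal A}|\bar v-m|^2\big],\qquad\overline M_t=\tfrac d2\mathbb E\big[\mathbf 1_{\mathcal A}|\bar v|^2\big],\qquad D_t=\mathbb E\big[\mathbf 1_{\mathcal A}D(P_{v\mid\mathcal F}\|\pi_Z^h)\big].$$
The martingale property gives $M_t\le\overline M_t=M_{t-1}+V_t$. Lemma 6 gives $\iota_t\le2\epsilon V_t$.

*Distance from the tilted posterior.* Let $i(\cdot\,;\cdot)$ denote information density. By (14),
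$$i(v;G\mid Z)=i(v;G)+i(v;T\mid Z)-i(v;T)-i(Z;G\mid T).$$
Integrate over $\mathcal A$, and use Proposition 3 and (13):
$$\mathbb E\big[\mathbf 1_{\mathcal A}D(P_{v\mid G,Z}\|\pi_Z)\big]\le K_{t-1}+\mathcal I_{t_0}+3.$$
The randomness used to generate $h$ does not change the posterior, and the hints add $\iota_t$ to this divergence. Therefore
$$D_t\le K_{t-1}+\beta+\iota_t-d\,\mathbb E\big[\mathbf 1_{\mathcal A}\langle h,\bar v\rangle\big]+\mathbb E\Big[\mathbf 1_{\mathcal A}\log\int e^{d\langle h,w\rangle}\pi_Z(dw)\Big].$$
The last integrand is invariant under simultaneous rotation of $Z$ and $h$. Lemma 8, Jensen's inequality, and Proposition 1 thus bound the last term by $M_{t-1}$. Also, $d\,\mathbb E[\mathbf 1_{\mathcal A}\langle m,\bar v\rangle]=2M_{t-1}$. Cauchy–Schwarz now gives
$$D_t\le F_{t-1}+\beta+2\epsilon\overline M_t+2\sqrt{\Delta_t\overline M_t}.\tag{15}$$

*The two parts of the information.* Apply Theorem 4 with $Q=P_{v\mid\mathcal F}$, and use Lemma 8 to average $r(Z,h)^2$. Irregular blocks contribute $O(d^{-9})$ to $V_t$. We obtain
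$$\sqrt{V_t}\le\sqrt{(1+C/\ell)\alpha\lambda M_{t-1}}+\sqrt{\Delta_t}+C\ell\sqrt{D_t+1}.\tag{16}$$
Theorem 3 with $U=G_t$ and $\mathcal E=\mathcal A_t$ gives
$$F_t\le(1+\epsilon)D_t+3\epsilon\overline M_t+\beta.\tag{17}$$

*Induction.* For a large constant $C_1$, put
$$R_s=\epsilon^{-2}\beta\exp\big(s\alpha\lambda(1+C_1/\ell)\big).$$
We claim that, for $t=t_0+s$ and $0\le s\le B$,
$$M_t\le R_s,\qquad F_t\le(s+1)\ell^{-80}R_s,\qquad\text{and, if }s\ge1,\quad\overline M_t\le R_s.$$
The case $s=0$ follows from $K_{t_0}\le\beta$.

If the claim holds up to $s$, then $F_t\le\ell^{-57}R_s$ and $K_t\le2R_s$. Branches that stopped before this pass contribute at most $I(v;T)$ to $I(v;G_t)$. Branches that stop at a step $t'$ of this pass contribute at most $K_{t'-1}+1$, because only the stop symbol is added. Hence $\mathcal I_t\le\ell^{23}R_s$.

Now assume the claim up to $s-1$, and write $R=R_{s-1}$. Lemma 8 gives $\Delta_t\le\ell^{-176}R$, so (15) yields
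$$D_t\le F_{t-1}+\ell^{-87}(R+\overline M_t).$$
Insert this in (16) and use $\overline M_t\le R+V_t$:
$$\sqrt{V_t}\le\sqrt{(1+C/\ell)\alpha\lambda R}+C\ell^{-27}\sqrt{R+V_t}.$$
Since $\sqrt\alpha\ge\ell^{-10}$, we get $V_t\le(1+C_1/\ell)\alpha\lambda R$. Thus $M_t\le\overline M_t\le R_s$. Inequality (17) then gives $F_t\le F_{t-1}+\ell^{-80}R_s$, which completes the induction.

Since $B\alpha\le N/d+\alpha$ and $\lambda N/d\le\ell$, we have $R_B\le C\epsilon^{-2}\beta e^{\lambda N/d}$. This bounds $\mathcal I_{t_0+B}$. By Markov's inequality, the probability of stopping at step $t$ is at most $2\overline M_t/(\epsilon^2d)$. Summing over the pass proves the remaining bound. ∎

*Proof of Theorem 1.* Start from $\mathcal I_0=0$ and apply Lemma 9 to each pass. Both $\mathcal I_{pB}$ and $d\,\mathbb P(\mathcal A_{pB}^c)$ are at most $(S/d)(\ell^Ce^{\lambda N/d})^p$.

On $\mathcal A_{pB}$, the transcript contains the algorithm's final state and so determines $\widehat v$. Proposition 1 gives
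$$\mathbb E\langle\widehat v,v\rangle^2\le\mathbb P(\mathcal A_{pB}^c)+\frac{4\mathcal I_{pB}+2}d,$$
which proves (1).

If $N\le(1-\delta)N_*$, the right side of (1) is at most $\exp(-\delta\log(d^2/S)+Cp\log\log d)$, which tends to zero. Theorem 2 supplies the other half of part (b). ∎

## Appendix E: Other Results

We use the Donsker–Varadhan inequality
$$\mathbb E_Qf\le D(Q\|P)+\log\mathbb E_Pe^f,\tag{18}$$
together with the following standard facts.

**Proposition 1 (Moments on the sphere).** *If $w$ is uniform on the unit sphere of $\mathbb R^k$, then*
$$\frac{t^2}{2k}-\frac{t^4}{4k^3}\le\log\mathbb Ee^{tw_1}\le\frac{t^2}{2k}.$$
*For every law $\mu$ on the unit sphere of $\mathbb R^d$ and every orthogonal projector $\Pi$,*
$$\tfrac d2|\mathbb E_\mu v|^2\le D(\mu\|\sigma),\qquad d\,\mathbb E_\mu|\Pi v|^2\le4D(\mu\|\sigma)+2\operatorname{rank}\Pi.$$

*Proof.* The moment generating function equals $\prod_i(1+t^2/j_i^2)$, where the $j_i$ are the positive zeros of the Bessel function $J_{k/2-1}$. Rayleigh's formulas give $\sum_ij_i^{-2}=1/(2k)$ and $\sum_ij_i^{-4}=1/(2k^2(k+2))$. The first display follows from $s-s^2/2\le\log(1+s)\le s$.

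Jensen's inequality, applied to the squared length of a Gaussian vector, gives $\mathbb E_\sigma e^{d|\Pi v|^2/4}\le2^{\operatorname{rank}\Pi/2}$. Both remaining claims now follow from (18). ∎

**Proposition 2 (Transportation; [23], with the curvature of $SO(d)$ as in [24]).** *A law $\mu$ on the unit sphere can be coupled with $\sigma$ so that*
$$\mathbb E|v-v'|^2\le\frac{2D(\mu\|\sigma)}{d-2}.$$
*A law $\mu$ on $SO(d)$ can be coupled with Haar measure so that*
$$\mathbb E\|O-O'\|_F^2\le\frac{8D(\mu\|\mathrm{Haar})}{d-2}.$$

**Proposition 3 (Restricted information).** *For any information density $i$, conditional or not, and any event $\mathcal A$, we have $-1\le\mathbb E[\mathbf 1_{\mathcal A}\,i]\le\mathbb Ei+1$.*

*Proof.* The negative part of $i$ has mean at most $\mathbb Ee^{-i}\le1$. ∎
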